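\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb,amsthm}

\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{\sf Remark}
\newtheorem{definition}{Definition}
\newtheorem{coro}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\Cs}{C_{\mathrm{seed}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\maj}{maj}

\begin{document}

\title{Stealthy Secret Key Generation\\ Without an Initial Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider source-model secret key generation in which Alice ($X^n$) and Bob ($Y^n$) must make their two-way public discussion look like fair coin flips to a warden Willie ($Z^n$). We prove that a positive key rate is achievable without any pre-shared key whenever some functions $f,g$ satisfy $\Cov(f(X),g(Y))^2>\Var\E[f(X)|Z]\cdot\Var\E[g(Y)|Z]$. In particular, Maurer's binary and Gaussian satellite sources yield stealthy keys however strong Willie is, provided that his observation is imperfect and both legitimate observations depend on the satellite signal. We then identify a class of finite sources from which not even one stealthy key bit can be generated without an initial key, for any number of samples and rounds. The two results meet on the symmetric erasure source, where $Y$ copies a uniform $X$ with probability $\rho\in(0,1)$ and Willie sees the pair with probability $\lambda$. The keyless stealthy capacity is positive for $\lambda<\rho$ and zero for $\lambda>\rho$. For $\rho<\lambda<1$ and alphabets of size $2^m$ with $m$ large, an initial key of $O(\log n)$ bits restores a positive rate.
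\end{abstract}

\section{Introduction}

Stealthy \cite{HK} and covert \cite{BGT,Bloch} communications hide from a warden Willie that information is being sent at all. When Willie has the better channel, the standard schemes need a shared secret key. Keys can be distilled from correlated observations by public discussion \cite{Maurer,AC}, but the discussion may itself alert Willie. Lin, Janda, and Jorswieck \cite{LJJ} therefore introduced \emph{stealthy} secret key generation (SSKG), in which the discussion must be indistinguishable from meaningless traffic even given Willie's observation. They showed that its capacity lies between
\begin{align}\label{EQ_LJJ}
I(X;Y)-\min\{I(X;Z),I(Y;Z)\}\quad\text{and}\quad \min\{I(X;Y),I(X;Y|Z)\}.
\end{align}
Their complete system starts from a one-time initial key, whose origin is left open. The follow-up works \cite{LJJS17,LJJS20} obtain positive rates under more-capable or degradedness conditions, and \cite{LJJS17} treats the keyless case. Related problems are covert key generation over a channel with one-way discussion \cite{TB} and key expansion through covert communication \cite{AA}.

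These SSKG results need an advantage over Willie to be present in the source. The bound \eqref{EQ_LJJ} gives nothing if, for example, all three terminals listen to a satellite and Willie has the best antenna. Without the stealth constraint, Maurer \cite{Maurer} showed that interaction can create the missing advantage; see also \cite{MW,Naito,JMR,GGK}. His protocol, however, publishes many parities of the observations. They are correlated with Willie's own parities, so he detects the protocol. This leaves two questions. Can an advantage be created without being noticed? And is the initial key ever really needed?

We answer both questions affirmatively. Our contributions are the following:
\begin{itemize}
\item We give a single-letter covariance condition under which SSKG has a positive rate without an initial key. Under this condition, an initial key of sublinear length does not increase the capacity (Theorem~\ref{TH_ach}).
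\item We deduce that Maurer's feasibility theorem survives the stealth constraint. For a binary satellite signal, keyless SSKG is possible exactly when ordinary key generation is. It is also possible in the Gaussian satellite model, with or without fading, at any finite signal-to-noise ratio of Willie (Corollary~\ref{CO_sat}).
\item We prove that a class of finite sources yields no stealthy key bit without an initial key, under unlimited interaction (Theorem~\ref{TH_conv}).
\item For symmetric erasure sources we locate the exact threshold for keyless SSKG, leaving only the critical point undecided. Beyond the threshold, on large alphabets, a logarithmic initial key raises the capacity from zero to a positive value (Theorem~\ref{TH_erasure}).
\end{itemize}

The basic step of our protocol is Maurer's repetition code \cite{Maurer}, decoded by majority and without rejecting any block. The new point is to let Alice and Bob apply it in turns, with lengths chosen so that the evidence given to Willie is negligible compared with the key gained. Using one round's key to protect the next is an idea of \cite{LJJ}. The converse combines hypercontractivity \cite{AG} with a stopping argument, and it borrows from information complexity \cite{BGPW} the device of splitting a bit into many weak signals.

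Section~\ref{Sec_model} gives the model and some standard tools. Section~\ref{Sec_main} states and proves the two general theorems, Section~\ref{Sec_ex} applies them, and Section~\ref{Sec_conc} concludes.

\emph{Notation}: Bits take values in $\{\pm1\}$, and $G^j=(G_1,\dots,G_j)$. A Markov chain is written $X-Y-Z$. Divergences are in nats, while rates and key lengths are in bits. For a bit string $G$, we write $d(G|W)$, $D(G|W)$, and $\chi^2(G|W)$ for the total variation distance, the divergence, and the $\chi^2$-divergence of $P_{GW}$ from $P_{\sf Unif}P_W$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and $x_+=\max\{x,0\}$.

\section{Preliminaries and System Model}\label{Sec_model}

Alice, Bob, and Willie observe $n$ i.i.d. samples of $X$, $Y$, and $Z$, respectively. The alphabets may be continuous unless stated otherwise. Alice and Bob exchange a fixed number of public bits $\bm F$ on a fixed schedule. Each bit is computed from the sender's samples, the sender's private randomness, the earlier bits, and the initial key if there is one. The initial key, or \emph{seed}, is a uniform string that is independent of the source and unknown to Willie. At the end, Alice and Bob output bit strings $K$ and $\hat K$.

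When no key is being generated, the same slots carry independent fair bits, whose law we denote by $Q_{\bm F}$. As in \cite{LJJ}, we require reliability and effective secrecy:
\begin{align}\label{EQ_constraints}
\Pr(K\neq\hat K)\to0,\qquad D(K\bm F|Z^n)=D(P_{K\bm FZ^n}\|P_{\sf Unif}Q_{\bm F}P_{Z^n})\to0 .
\end{align}
A rate $R$ is achievable if \eqref{EQ_constraints} can be met with keys of $\lfloor nR\rfloor$ bits and a discussion of length polynomial in $n$. The supremum of the achievable rates is $C_0$ when there is no seed, and $\Cs$ when a seed of $o(n)$ bits is allowed. The polynomial bound is used only to prove $C_0=\Cs$ in Theorem~\ref{TH_ach}. Our positive-rate protocols send $O(n)$ bits, and our converse allows any length.

We use the following standard facts. The three distances cannot decrease when $W$ is enlarged. They satisfy $2d\le\sqrt{\chi^2}$ and $D\le\ln(1+\chi^2)$, and $\chi^2\le2D$ when $G$ is a single bit. The quantity $1+\chi^2$ is multiplicative over independent pairs $(G,W)$. The chain rule $D(G_1G_2|W)=D(G_1|W)+D(G_2|G_1W)$ holds, and the same relation holds for $d$ with ``$\le$''. By Parseval's identity,
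\begin{align}\label{EQ_parseval}
\chi^2(G|W)=\sum_{I\neq\emptyset}\Big\|\E\Big[\prod_{i\in I}G_i\,\Big|\,W\Big]\Big\|_2^2 .
\end{align}
Finally, suppose that $G$ and $G^*$ have $b$ bits and that $(G,W)$ and $(G^*,W)$ are within total variation $\xi\le1/2$. Coupling and Fano's inequality give
\begin{align}\label{EQ_fano}
|D(G|W)-D(G^*|W)|\le \xi b\ln2-\xi\ln\xi-(1-\xi)\ln(1-\xi).
\end{align}

The \emph{defect} of a protocol relative to $W$ is the total variation distance of $(K,\hat K,\bm F,W)$ from the ideal law, in which $K=\hat K$ and $(K,\bm F)$ is uniform and independent of $W$. By default, $W$ consists of Willie's samples. The defect is at most $\Pr(K\ne\hat K)+d(K\bm F|W)$. If the keys of one protocol serve as the seed of a second one on fresh samples, the total defect is at most the sum of the two defects. This follows by replacing the output of the first protocol with its ideal version.

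The next two lemmas are known forms of random binning (cf.\ \cite{YAG}) and of encryption with a short key \cite{RW,DS}. Appendix~\ref{APP_tools} contains their proofs.

\begin{lemma}\label{LE_hash}
Let one party hold a finite random variable $T$, let the other hold $S$, and let Willie hold $W$. For integers $\ell_1,\ell_2\geq0$ and any $s>0$, one message of $\ell_1$ bits yields a key of $\ell_2$ bits whose defect relative to $W$ is at most
\begin{align}\label{EQ_hash}
\Pr\big(P_{T|S}(T|S)<2^{-\ell_1+s}\big)+\Pr\big(P_{T|W}(T|W)>2^{-\ell_1-\ell_2-2s}\big)+2^{1-s}.
\end{align}
\end{lemma}

\begin{lemma}\label{LE_pad}
Let $\Sigma$ be a uniform $\ell$-bit string independent of $(G,W)$. There is a map $c$ such that the componentwise product $G\cdot c(\Sigma)$ satisfies $\chi^2(G\cdot c(\Sigma)|W)\le2^{-\ell}\chi^2(G|W)$.
\end{lemma}

We call a source \emph{doubling} if there are $c_1,c_2>0$ with the following property. For every large $\ell$, some protocol turns an $\ell$-bit seed into a $2\ell$-bit key with defect at most $2^{-c_1\ell}$, using at most $c_2\ell$ samples and $c_2\ell$ public bits.

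\begin{lemma}\label{LE_double}
For a doubling source and all large $\ell\le n/(4c_2)$, an $\ell$-bit seed can be turned into a key of at least $n/(4c_2)$ bits with defect $O(2^{-c_1\ell})$, using at most $n/2$ samples and $n/2$ public bits.
\end{lemma}
\begin{proof}
Double the key $J$ times, where $J$ is maximal with $c_22^J\ell\le n/2$, and add the defects.
\end{proof}

\section{Main Results and Proofs}\label{Sec_main}

\begin{Theo}\label{TH_ach}
Suppose that some square-integrable real functions $f(X)$ and $g(Y)$ satisfy
\begin{align}\label{EQ_criterion}
\Cov\big(f(X),g(Y)\big)^2>\Var\E[f(X)|Z]\cdot\Var\E[g(Y)|Z].
\end{align}
Then $C_0=\Cs>0$.
\end{Theo}

\begin{rmk}\normalfont
Condition \eqref{EQ_criterion} compares the correlation between Alice and Bob with the \emph{product} of Willie's correlations with each of them. It can therefore hold when Willie knows far more about each party than the other party does.
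\end{rmk}

\begin{definition}\normalfont\label{Def_shadow}
A finite source is \emph{shadowed} if there are finite random variables $U,V$ such that
\begin{enumerate}
\item $X-U-V-Y$, and $P_{UV}(u,v)>0$ for all $u,v$;
\item from $Z$, Willie can generate $U'$ with $P_{XYU'}=P_{XY}P_{U|X}$, and also $V'$ with $P_{XYV'}=P_{XY}P_{V|Y}$.
\end{enumerate}
\end{definition}

\begin{Theo}\label{TH_conv}
For every shadowed source there is a constant $c$ such that every seedless protocol with one-bit outputs, for any $n$ and any discussion length, satisfies
\begin{align}\label{EQ_conv}
\Pr(K=\hat K)\le\tfrac12+c\sqrt{\delta},\qquad\text{where }\delta=d(K\bm F|Z^n).
\end{align}
In particular, $C_0=0$.
\end{Theo}

\begin{rmk}\normalfont
Willie need not know the variables $U,V$ that separate $X$ from $Y$. He only has fresh outputs of the same channels. A shadowed source can have a positive secret key capacity, and even $\Cs>0$; see Theorem~\ref{TH_erasure}.
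\end{rmk}

\subsection{Achievability: Proof of Theorem \ref{TH_ach}}

A \emph{bit pair} $(\sX,\sY,W)$ consists of a uniform bit of Alice, a uniform bit of Bob, and Willie's information about them. With $E=\sX\sY$, define
\begin{align*}
\rho=\E[E],\qquad \alpha^2=\Var\E[E|\sY,W],\qquad \beta^2=\Var\E[E|\sX,W].
\end{align*}
We always have $\rho>0$ below. We call $\alpha$ and $\beta$ the \emph{exposures} of Alice and Bob. Note that $\chi^2(\sX|\sY W)=\alpha^2+\rho^2$ and $\chi^2(\sY|\sX W)=\beta^2+\rho^2$. Writing $\sY=\rho\sX+\sX(E-\rho)$ and conditioning first on $(\sX,W)$, we also get
\begin{align}\label{EQ_listener}
\|\E[\sY|W]\|_2\le\rho\|\E[\sX|W]\|_2+\beta\le\rho\sqrt{\alpha^2+\rho^2}+\beta .
\end{align}
The first lemma shows that a repetition step raises the correlation while leaving the listener's exposure essentially unchanged.

\begin{lemma}\label{LE_step}
Take $N$ independent copies of a bit pair, where $N$ is odd and $\nu\triangleq N(\alpha^2+\rho^2)\le1/2$. Alice draws a fair bit $\sX'$ and publishes $M_i=\sX'\sX_i$ for $i\le N$. Bob sets $\sY'=\maj(M_1\sY_1,\dots,M_N\sY_N)$. With $W'=(W^N,M^N)$, the triple $(\sX',\sY',W')$ is a bit pair, and
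\begin{align}\label{EQ_step}
\tfrac13\sqrt N\rho\le\rho'\le\sqrt N\rho,\qquad \alpha'^2+\rho'^2\le2\nu,\qquad\beta'^2\le2\beta^2,\qquad\chi^2(M^N|W^N)\le\nu^2 .
\end{align}
\end{lemma}
\begin{proof}
We have $\sY'=\sX'E'$ with $E'=\maj(E^N)$, so $\sY'$ is uniform. Differentiating $\E[\maj(E^N)]$ with respect to $\rho$ gives
\begin{align*}
\rho'=N\binom{N-1}{(N-1)/2}2^{-(N-1)}\int_0^\rho(1-t^2)^{(N-1)/2}\,dt .
\end{align*}
The factor before the integral lies in $[\sqrt{N/2},\sqrt N]$. The integrand lies in $[1/2,1]$ because $N\rho^2\le1$. This proves the first claim. Next,
\begin{align*}
\alpha'^2+\rho'^2\overset{(a)}\le2D(\sX'|M^N\sY^NW^N)\overset{(b)}\le2D(\sX'M^N|\sY^NW^N)\overset{(c)}=2N D(\sX|\sY W)\le2\nu,
\end{align*}
where (a) uses $\chi^2\le2D$ and enlarges the conditioning; (b) is the chain rule; (c) holds because $(\sX',M^N)$ is in bijection with $(\sX',\sX^N)$.

For the third claim, note that $(\sX',W')$ is equivalent to $(\sX',\sX^N,W^N)$, and that $\sX'$ is independent of the $N$ copies. Expand $E'=\sum_Ic_I\prod_{i\in I}\epsilon_i$ in the orthonormal basis generated by $\epsilon_i=(E_i-\rho)/\sqrt{1-\rho^2}$, so that $\sum_Ic_I^2=1$. The variables $\E[\epsilon_i|\sX_i,W_i]$ are independent and centered, with variance $v=\beta^2/(1-\rho^2)\le1$. Hence $\beta'^2=\sum_{I\ne\emptyset}c_I^2v^{|I|}\le v\le2\beta^2$.

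Finally, apply \eqref{EQ_parseval} to $M^N$. Sets $I$ of odd size contribute zero because of the factor $\sX'$. A set of even size contributes $\chi^2(\sX|W)^{|I|}\le(\nu/N)^{|I|}$. The sum is at most $\cosh\nu-1\le\nu^2$.
\end{proof}

By \eqref{EQ_listener}, an advantage appears once $\rho$ is well above the listener's exposure. A single long repetition can achieve this, but its leakage may greatly exceed the resulting key, which is of order $\rho'^2$. We therefore proceed in several smaller steps with alternating speakers.

\begin{lemma}\label{LE_ladder}
Assume \eqref{EQ_criterion}. There are $r\ge1$ and $\Delta>0$ such that, for every large integer $k$, a protocol with $r$ messages on $e^{O(k)}$ samples produces a bit pair with correlation $\rho_*\ge e^{-O(k)}$ and the following properties. Here $W$ consists of Willie's samples $\bm Z$ and all the messages.
\begin{enumerate}
\item The bit $\mathsf T$ of one designated party satisfies $\chi^2(\mathsf T|W)\le\rho_*^2/100$.
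\item If $m$ independent copies are run in parallel, their combined $j$-th message $\bm M_j$ satisfies
\begin{align}\label{EQ_leak}
1+\chi^2(\bm M_j|\bm Z\bm M^{j-1})\le\exp(m\rho_*^2\zeta_k),\qquad \zeta_k=O(e^{-k\Delta}).
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
Both sides of \eqref{EQ_criterion} are continuous in $L^2$. We may thus assume that $f,g$ are bounded and centered and that $\E[fg]>0$. For a small $t>0$, let Alice and Bob privately draw bits with conditional means $tf(X)$ and $tg(Y)$. These bits have correlation $\varrho=t^2\E[fg]$, and
\begin{align*}
\E[\sX|\sY,Z]=\frac{t\,\E[f|Z]+t^2\sY\,\E[fg|Z]}{1+t\,\sY\,\E[g|Z]}=t\,\E[f|Z]+O(t^2)
\end{align*}
uniformly. The same holds with the roles exchanged. Define
\begin{align*}
e^{-\gamma_0}=\|\E[\sX|\sY,Z]\|_2,\qquad e^{-\gamma_1}=\|\E[\sY|\sX,Z]\|_2,\qquad \varrho=e^{-(\gamma_0+\gamma_1-\Delta)} .
\end{align*}
By \eqref{EQ_criterion}, we can fix $t$ so small that $\Delta>0$. Both norms are at least $\varrho$, so $\gamma_0,\gamma_1\in[\Delta,\infty)$. By symmetry, assume $\gamma_0\ge\gamma_1$. Put $\gamma_{j+1}=\gamma_j-\Delta/2$ for $j\ge1$, and let $r\geq 1$ be the first index with $\gamma_{r+1}<\Delta$. Then $\gamma_{r+1}\ge\Delta/2$. These quantities, and all implied constants below, do not depend on $k$.

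A pair of level $0$ is formed by each party multiplying its bits from $k$ samples. By independence, its correlation is $\rho_0=\varrho^k$ and its exposures are at most $e^{-k\gamma_0}$ and $e^{-k\gamma_1}$. For $j=1,\dots,r$, a pair of level $j$ is formed from $N_j$ pairs of level $j-1$ by Lemma~\ref{LE_step}. Alice speaks for odd $j$ and Bob for even $j$, and $N_j$ is the least odd integer not smaller than $e^{2k(\gamma_{j-1}-\gamma_{j+1})}$.

We claim that before step $j$ the speaker has exposure $O(e^{-k\gamma_{j-1}})$, the listener has exposure $O(e^{-k\gamma_j})$, and $\rho_{j-1}=\Theta(e^{-k(\gamma_{j-1}+\gamma_j-\Delta)})$. This holds for $j=1$. Assume it for some $j\le r$. Since $\gamma_j\ge\Delta$, we have $\rho_{j-1}=O(e^{-k\gamma_{j-1}})$. The parameter $\nu$ of this step is therefore $\nu_j=O(e^{-2k\gamma_{j+1}})$, which tends to zero. So Lemma~\ref{LE_step} applies for large $k$. It gives the speaker exposure $O(e^{-k\gamma_{j+1}})$, keeps the listener's at $O(e^{-k\gamma_j})$, and yields
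\begin{align}\label{EQ_rhoj}
\rho_j=\Theta(\sqrt{N_j}\rho_{j-1})=\Theta\big(e^{-k(\gamma_j+\gamma_{j+1}-\Delta)}\big)=\Theta\big(e^{-2k\gamma_{j+1}}e^{k\Delta/2}\big).
\end{align}
As the roles now alternate, this is the claim for $j+1$.

Let $\rho_*=\rho_r$, and designate the last listener. That party's exposure divided by $\rho_*$ is $O(e^{-k(\Delta-\gamma_{r+1})})=o(1)$. By \eqref{EQ_listener} and \eqref{EQ_step}, $\|\E[\mathsf T|W]\|_2\le\rho_*\sqrt{2\nu_r}+o(\rho_*)=o(\rho_*)$, which proves 1).

By \eqref{EQ_rhoj}, one execution of step $j$ has $\chi^2$-divergence at most $\nu_j^2=O(\rho_j^2e^{-k\Delta})$. For $m$ final pairs, step $j$ is executed independently $m\prod_{i>j}N_i=\Theta(m\rho_*^2/\rho_j^2)$ times. Multiplicativity of $1+\chi^2$ proves 2).
\end{proof}

We now build the protocol for Theorem~\ref{TH_ach} from this lemma.

\emph{1) One stage.} Given $k$ and $\ell$, run $m=\lceil100\ell/\rho_*^2\rceil$ copies of Lemma~\ref{LE_ladder}. Then $100\ell\le m\rho_*^2\le101\ell$, and $\ell e^{O(k)}$ samples and public bits are used. Apply Lemma~\ref{LE_hash} with $T$ the designated party's $m$ bits, $S$ the other party's bits, $W=(\bm Z,\bm M^r)$, and $(\ell_1,\ell_2,s)=(m-10\ell,2\ell,\ell)$. We have $2^mP_{T|S}(T|S)=\prod_i(1+\rho_*E_i)$, and
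\begin{align*}
\E(1+\rho_*E_i)^{-1/2}=\tfrac12\big(\sqrt{1+\rho_*}+\sqrt{1-\rho_*}\big)\le e^{-\rho_*^2/8}.
\end{align*}
By Markov's inequality, the first term of \eqref{EQ_hash} is at most $2^{11\ell/2}e^{-100\ell/8}\le2^{-\ell}$. Also $\E[2^mP_{T|W}(T|W)]\le(1+\rho_*^2/100)^m\le e^{1.01\ell}$, so the second term is at most $2^{-6\ell}e^{1.01\ell}\le2^{-\ell}$. Thus the last message and the $2\ell$-bit key have defect at most $4\cdot2^{-\ell}$ relative to $(\bm Z,\bm M^r)$. It remains to hide $\bm M^r$.

\emph{2) The source is doubling.} Fix $k$ so large that $101\zeta_k\le(\ln2)/(2r)$. Take $r$ disjoint pieces $\Sigma_j$ of an $\ell$-bit seed, each of $\lfloor\ell/r\rfloor$ bits. Instead of $\bm M_j$, send $\bm F_j=\bm M_j\cdot c_j(\Sigma_j)$, where $c_j$ is the map of Lemma~\ref{LE_pad}. Then
\begin{align*}
\chi^2(\bm F_j|\bm Z\bm F^{j-1})\overset{(a)}\le\chi^2(\bm F_j|\bm Z\bm M^{j-1}\Sigma^{j-1})\overset{(b)}=\chi^2(\bm F_j|\bm Z\bm M^{j-1})\overset{(c)}\le2^{1-\ell/(2r)},
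\end{align*}
where (a) enlarges the conditioning; (b) holds because $\Sigma^{j-1}$ is independent of $(\bm Z,\bm M^j,\Sigma_j)$; (c) is by Lemma~\ref{LE_pad} and \eqref{EQ_leak}. The seed is independent of the samples, the unencrypted messages, and the keys. Hence the whole stage has defect at most $r2^{-\ell/(4r)}+4\cdot2^{-\ell}$, and it uses $O(\ell)$ samples and public bits.

\emph{3) Starting without a seed.} Run one stage \emph{unencrypted}, with $\ell=\lceil\ln^2n\rceil$ and $k=\lceil\sqrt{\ln n}\,\rceil$. It uses $n^{o(1)}$ samples and public bits. By the chain rule and \eqref{EQ_leak}, its first $r$ messages satisfy
\begin{align}\label{EQ_opening}
D(\bm M^r|Z^n)\le101\,r\ell\zeta_k=O\big(e^{-\Delta\sqrt{\ln n}}\ln^2n\big)\to0 .
\end{align}
Use its key as the seed in Lemma~\ref{LE_double}. The result is a key of $\Omega(n)$ bits. Everything after $\bm M^r$ has defect $n^{-\omega(1)}$ relative to $(Z^n,\bm M^r)$, so $\Pr(K\ne\hat K)\to0$. Let $G$ consist of $K$ and the $O(n)$ public bits after $\bm M^r$. By \eqref{EQ_fano} and \eqref{EQ_opening},
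\begin{align}\label{EQ_total}
D(K\bm F|Z^n)=D(\bm M^r|Z^n)+D(G|Z^n\bm M^r)\to0 .
\end{align}
Hence $C_0>0$.

\emph{4) A sublinear seed does not help.} Consider protocols that achieve a rate $R$ with seeds of $\ell_n=o(n)$ bits. Generate the seed by step 3) from $O(\ell_n+\sqrt n)=o(n)$ additional samples, using at least $\sqrt n$ of them. Let $G$ again consist of the final key and all public bits after $\bm M^r$. If the output of step 3) were ideal, the error probability and the last term of \eqref{EQ_total} would tend to zero by assumption. The true law is within $n^{-\omega(1)}$ of this ideal one, and $G$ has polynomial length. By \eqref{EQ_fano}, the constraints \eqref{EQ_constraints} still hold. Thus $C_0=\Cs$, which completes the proof.

\subsection{Converse: Proof of Theorem \ref{TH_conv}}

We show that a stealthy transcript is almost independent of $(U,V)$. Willie can test Alice's messages against $U'$, which stands in for $U$. His test can be distorted only by dependence that already exists between the transcript and $V$, and such dependence is weakened on passing from $V$ to $U$. The same applies to Bob, so neither dependence can get started. Rare events with large likelihood ratios are not weakened in this way, and we treat them separately.

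From now on, all source variables denote blocks of length $n$. Let $\mathcal T\psi(u)=\E[\psi(V)|U=u]$. The following lemma is proved in Appendix~\ref{APP_hyper}.

\begin{lemma}\label{LE_hyper}
There are $1<p<2<q<\infty$ and $\eta<1$, independent of $n$, such that $\|\mathcal T\psi-\E\psi\|_q\le\eta\|\psi\|_p$ for all $\psi$. The same holds with $U$ and $V$ exchanged.
\end{lemma}

\emph{1) Likelihood ratios.} Append $K$ to the transcript as a last bit sent by Alice. Work with the Markov chain $U'-X-U-V-Y-V'$, where $P_{U'|X}=P_{U|X}$ and $P_{V'|Y}=P_{V|Y}$. Let $\PP$ be the true joint law of this chain and the transcript. Let $\QQ$ be the law under which the transcript is uniform and independent of the chain. Definition~\ref{Def_shadow} and data processing give:
\begin{quote}
(S) The laws of (transcript, $U'$) under $\PP$ and $\QQ$ are within total variation $\delta$. So are the laws of (transcript, $V'$).
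\end{quote}
Let $\mu_j$ be the conditional mean of the $j$-th bit $F_j$, given the sender's samples and the earlier bits. Then $d\PP/d\QQ=\prod_j(1+F_j\mu_j)=a(X)b(Y)$, where $a$ and $b$ collect the factors of Alice and Bob.

We slow the transcript down. Replace each $F_j$ by the path of a simple random walk with step $1/J$, started at $0$, stopped at $\pm1$, and conditioned to end at $F_j$. This is a fixed channel applied to the transcript, so (S) remains true. Under $\QQ$ the walks are unconditioned. After $t$ steps in total, the likelihood ratio is $a_t(X)b_t(Y)$, in which the current bit is replaced by the position of its walk and later factors are omitted. All processes stay constant after the last walk ends.

For every fixed $x,y$, the processes $a_t(x)$, $b_t(y)$, and $a_t(x)b_t(y)$ are bounded nonnegative $\QQ$-martingales with mean one. Their increments tend to zero uniformly as $J\to\infty$. Boundedness justifies all uses of optional stopping below.

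Write $\av{\cdot}$ and $\|\cdot\|_p$ for averages and norms under the source distribution, with the transcript held fixed. Define
\begin{align*}
A_t(u)=\av{a_t(X)\,|\,U=u},\qquad \bar A_t=\av{A_t},\qquad h^A_t=\big\langle\min\{|A_t-\bar A_t|^2,\ \kappa|A_t-\bar A_t|\}\big\rangle,
\end{align*}
and define $B_t(v)$, $\bar B_t$, and $h^B_t$ in the same way from $b_t$ and $V$. The likelihood ratio of (transcript, $U,V$) is $A_t(U)B_t(V)$. Here $\kappa\in(0,1/12]$ is fixed so that
\begin{align*}
\Gamma\triangleq1-3\kappa-\eta(1+7\kappa)^2>0 .
\end{align*}
Let $h_0\in(0,\kappa^2/2]$ be a small constant, chosen below as a function of $p,q,\eta,\kappa$. An \emph{alarm} occurs at time $t$ if $\max\{h_t^A,h_t^B\}\ge h_0$ or $\max\{|\bar A_t-1|,|\bar B_t-1|\}\ge\kappa$. Let $\sigma$ be the time of the first alarm, or the end of the transcript if there is none. This time depends on the transcript only. Take $J$ so large that $A_t,B_t,h^A_t,h^B_t$ have increments at most $h_0$.

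Symbols without a time index refer to time $\sigma$. Thus $h^A,h^B\le2h_0$ and $|\bar A-1|,|\bar B-1|\le2\kappa$. Put
\begin{align*}
H=\E_\QQ[h^A+h^B],\qquad\tilde A=\min\{A,8\},\qquad\tilde B=\min\{B,8\},\qquad \Psi=\mathcal T\tilde B-\av{\tilde B}.
\end{align*}
The set $\{|B-\bar B|>\kappa\}$ has probability at most $h^B/\kappa^2$, and $\tilde B=B$ outside it. Therefore $\|\tilde B-\bar B\|_p\le\sqrt{h^B}+8(h^B/\kappa^2)^{1/p}$. Since $p<2$, this is at most $(1+\kappa)\sqrt{h^B}$ for small $h_0$. In the same way, $\|\tilde A\|_{q/(q-2)}\le1+3\kappa+8(h^A/\kappa^2)^{(q-2)/q}$ and $0\le\bar B-\av{\tilde B}\le h^B/\kappa$. Applying Lemma~\ref{LE_hyper} to $\tilde B-\bar B$, we obtain, for small $h_0$,
\begin{align}\label{EQ_norms}
\|\Psi\|_q\le\eta(1+\kappa)\sqrt{h^B}\le\sqrt{h^B},\qquad\|\tilde A\|_{q/(q-2)}\le1+4\kappa,\qquad1-3\kappa\le\av{\tilde B}\le2 .
\end{align}

\emph{2) Large likelihood ratios are rare.} With $\inf\emptyset=\infty$, let
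\begin{align*}
\tau_A&=\inf\{t\le\sigma:A_t(U)\ge8\},&\tau_B&=\inf\{t\le\sigma:B_t(V)\ge8\},\\
\tau'&=\inf\{t\le\sigma:A_t(U')\ge8\},&\theta&=\inf\{t\le\sigma:\mathcal TB_t(U)<1/2\}.
\end{align*}
Put $s_A=\QQ(\tau_A<\infty)$, $s_B=\QQ(\tau_B<\infty)$, and $s=s_A+s_B$. Let $\PP_A$ be the law with likelihood ratio process $a_t(X)$ relative to $\QQ$. Under $\PP_A$, Alice follows the protocol and Bob sends fair bits. Up to its hitting time, each of $A_t(U)$ and $B_t(V)$ is at most $9$. Optional stopping gives
\begin{align}\label{EQ_hits}
8s_A\le\PP_A(\tau_A<\infty)\le9s_A,\qquad\PP(\min\{\tau_A,\tau_B\}<\infty)\le81s .
\end{align}
Next, with $\varepsilon_0\triangleq4^q(2h_0)^{q/2-1}$,
\begin{align}\label{EQ_holes}
\QQ(\theta<\infty)\overset{(a)}\le4^q\,\E_\QQ\big\langle(\tfrac34-\mathcal TB)_+^q\big\rangle\overset{(b)}\le4^q\,\E_\QQ\|\Psi\|_q^q\overset{(c)}\le\varepsilon_0H,
\end{align}
where (a) is Doob's inequality for the submartingale $(\frac34-\mathcal TB_t(U))_+^q$; (b) holds because $\mathcal TB\ge\Psi+\av{\tilde B}\ge\Psi+\frac34$; (c) is by \eqref{EQ_norms} and $h^B\le2h_0$. Now
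\begin{align*}
s_A+\delta&\overset{(a)}\ge\PP(\tau'<\infty)\overset{(b)}=\E_{\PP_A}\big[\mathcal TB_{\tau'}(U)\,\mathbf 1\{\tau'<\infty\}\big]\\
&\overset{(c)}\ge\tfrac12\big[\PP_A(\tau'\le\tau_A,\ \tau'<\infty)-\PP_A(\theta\le\tau_A,\ \theta<\infty)\big]\\
&\overset{(d)}\ge\tfrac12\big[\tfrac12\PP_A(\tau_A<\infty)-9\,\QQ(\theta<\infty)\big]\overset{(e)}\ge2s_A-\tfrac92\varepsilon_0H .
\end{align*}
Here (a) is (S), since $\QQ(\tau'<\infty)=s_A$. Step (b) averages $b_{\tau'}(Y)$ over $Y$ given $(U',X,U)$. Step (c) holds because $\mathcal TB_{\tau'}(U)<1/2$ implies $\theta\le\tau'$. For the first term in (d), $U$ and $U'$ are i.i.d. under $\PP_A$ given $X$ and the transcript, so $\tau_A$ and $\tau'$ are exchangeable. For the second term, the likelihood ratio of (transcript, $U$) at time $\theta\le\tau_A$ is $A_\theta(U)\le9$. Step (e) is by \eqref{EQ_hits} and \eqref{EQ_holes}. Adding the symmetric bound for Bob, we get
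\begin{align}\label{EQ_s}
s\le2\delta+9\varepsilon_0H .
\end{align}

\emph{3) Moderate likelihood ratios contract.} Let $\psi$ be $A-\bar A$ clipped to $[-\kappa,\kappa]$, and let $\phi=\psi-\av\psi$. Then $|\phi|\le2\kappa\le1/2$ and $\av{\phi^2}\le\av{\psi^2}\le h^A$. Moreover,
\begin{align}\label{EQ_phi}
\av{A\phi}=\av{(A-\bar A)\psi}=h^A,\qquad\av{A\phi^2}=\bar A\av{\phi^2}+\av{(A-\bar A)\phi^2}\le(1+7\kappa)h^A .
\end{align}
For the last inequality, split $\av{(A-\bar A)\phi^2}$ in two. The set $\{|A-\bar A|\le\kappa\}$ contributes at most $\kappa h^A$, and its complement at most $4\kappa^2\cdot h^A/\kappa$.

Willie's test statistic is $\phi(U')$, which has mean zero under $\QQ$. With $w=\mathbf 1\{A(U)<8\}$,
\begin{align}
\delta&\overset{(a)}\ge\E_\PP[\phi(U')]=\E_\QQ\big\langle a(X)B(V)\phi(U')\big\rangle\notag\\
&\overset{(b)}\ge\E_\QQ\big\langle a(X)\,w\,\tilde B(V)\phi(U')\big\rangle-81s\notag\\
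&\overset{(c)}=\E_\QQ\Big[\av{\tilde B}\big\langle a(X)\,w\,\phi(U')\big\rangle\Big]+\E_\QQ\big\langle a(X)\,w\,\phi(U')\Psi(U)\big\rangle-81s .\label{EQ_test}
\end{align}
Step (a) is (S). In (b), the integrand changes only where $A(U)\ge8$ or $B(V)\ge8$, and this event has $\PP$-probability at most $81s$ by \eqref{EQ_hits}. Step (c) averages over $V$ given $(U',X,U)$.

Since $(X,U')$ and $(X,U)$ have the same law, $\av{a(X)\phi(U')}=\av{A\phi}=h^A$. Also $\E_\QQ\av{a(X)(1-w)}\le\PP_A(\tau_A<\infty)\le9s$. By \eqref{EQ_norms}, the first term of \eqref{EQ_test} is therefore at least $(1-3\kappa)\E_\QQ h^A-9s$. For the second term,
\begin{align*}
\big|\big\langle a(X)\,w\,\phi(U')\Psi(U)\big\rangle\big|&\overset{(a)}\le\av{A\phi^2}^{1/2}\av{\tilde A\Psi^2}^{1/2}\\
&\overset{(b)}\le\av{A\phi^2}^{1/2}\|\tilde A\|_{q/(q-2)}^{1/2}\|\Psi\|_q\overset{(c)}\le\eta(1+7\kappa)^2\,\frac{h^A+h^B}2,
\end{align*}
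where (a) is the Cauchy--Schwarz inequality with weight $a(X)$, together with $Aw\le\tilde A$; (b) is H\"older's inequality; (c) is by \eqref{EQ_norms} and \eqref{EQ_phi}. Adding the symmetric inequality for Bob and using \eqref{EQ_s} yields
\begin{align*}
\Gamma H\le2\delta+180s\le362\delta+1620\,\varepsilon_0H .
\end{align*}
Since $q>2$, we can choose $h_0$ so that $1620\,\varepsilon_0\le\Gamma/2$. Then $H=O(\delta)$. Here and below, the implied constants depend only on the source.

\emph{4) Alarms are rare.} We have $\av{|A-\bar A|}\le\sqrt{h^A}+h^A/\kappa\le2\sqrt{h^A}$, and likewise for $B$. Both $A(U)B(V)$ and $\bar A\bar B$ have mean one under $\QQ$. Hence
\begin{align}
\E_\QQ|AB-\bar A\bar B|&=2\,\E_\QQ(\bar A\bar B-AB)_+\notag\\
&\le2\,\E_\QQ\big[\bar B(\bar A-A)_++\bar A(\bar B-B)_+\big]=O(\sqrt H)=O(\sqrt\delta).\label{EQ_AB}
\end{align}
The likelihood ratio of the stopped transcript alone is $\av{AB}$, so (S) gives $\E_\QQ|\av{AB}-1|\le2\delta$. Together with \eqref{EQ_AB}, this gives first $\E_\QQ|\bar A\bar B-1|=O(\sqrt\delta)$ and then $\E_\QQ|AB-1|=O(\sqrt\delta)$. Because $\bar A$, $\bar B$, and $\bar A\bar B$ all have mean one,
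\begin{align*}
\E_\QQ\big[\bar B(\bar A-1)^2\big]=\E_\QQ\big[(\bar A-1)(\bar A\bar B-1)\big]=O(\sqrt\delta),
\end{align*}
and symmetrically for $(\bar B-1)^2$. Since $\bar A,\bar B\ge1-2\kappa$ and $H=O(\delta)$, Markov's inequality shows that $\QQ(\text{alarm})=O(\sqrt\delta)$.

If no alarm occurs, $AB$ is the likelihood ratio of the full transcript together with $(U,V)$. Consequently,
\begin{align}\label{EQ_indep}
d(K\bm F|UV)\le\QQ(\text{alarm})+\E_\QQ(1-AB)_+=O(\sqrt\delta).
\end{align}

\emph{5) The key.} Given $(U,V)$, the samples and private randomness of Alice are independent of those of Bob. Conditioning also on $\bm F$ multiplies their law by one factor for each party, so they remain independent. Thus $K-(\bm F,U,V)-\hat K$. By \eqref{EQ_indep}, no randomized function of $(\bm F,U,V)$ equals $K$ with probability above $1/2+O(\sqrt\delta)$. This proves \eqref{EQ_conv}. Applying \eqref{EQ_conv} to the first key bit and using Pinsker's inequality gives $C_0=0$, which completes the proof.

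\section{On Satellite and Erasure Sources}\label{Sec_ex}

In a \emph{satellite source}, $X$, $Y$, and $Z$ are conditionally independent given a signal $S$.

\begin{coro}\label{CO_sat}
\begin{enumerate}
\item For a satellite source with binary $S$ and arbitrary channels, $C_0>0$ if and only if neither $X$ nor $Y$ is independent of $S$, and $S$ is not almost surely a function of $Z$. This is also the condition for the ordinary secret key capacity to be positive.
\item Let $X=A_XS+N_X$, $Y=A_YS+N_Y$, and $Z=A_ZS+N_Z$, with all seven variables on the right independent. Let $S$ and the noises be centered Gaussian with positive variances, and let $0<\E A_X^4,\E A_Y^4<\infty$. Then $C_0>0$, whether or not each terminal knows its own gain.
\end{enumerate}
\end{coro}
\begin{proof}
Suppose that $\E[f(X)|S]=\E[g(Y)|S]=\varphi(S)$. Then \eqref{EQ_criterion} becomes $\Var\varphi(S)>\Var\E[\varphi(S)|Z]$, which holds unless Willie's observation determines $\varphi(S)$.

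In 1), the dependence assumptions provide bounded $f,g$ with nonconstant conditional means, and affine rescaling gives $\varphi(S)=S$. If the stated condition fails, then $I(X;Y)=0$ or $I(X;Y|Z)=0$, so even the ordinary capacity is zero \cite{Maurer}. In 2), take $f=(X^2-\E N_X^2)/\E A_X^2$ and define $g$ likewise. Then $\varphi(S)=S^2$, which is not determined by $(A_Z,Z)$.
\end{proof}

Example 1: Let $X,Y,Z$ be jointly Gaussian scalars with unit variances. Linear $f,g$ show that $C_0>0$ if the correlation coefficients satisfy $|\rho_{XY}|>|\rho_{XZ}\rho_{YZ}|$. When $\rho_{XY}\rho_{XZ}\rho_{YZ}\ge0$, this condition is also necessary. Otherwise $\rho_{XY}=t\rho_{XZ}\rho_{YZ}$ for some $t\in[0,1]$. Willie can then form $\sqrt t\,Z+\sqrt{1-t}\,N$ with an independent standard Gaussian $N$, and $X,Y$ are independent given this variable.

We next show that \eqref{EQ_criterion} can be the exact boundary. In the \emph{symmetric erasure source}, $X$ is uniform on $L\ge2$ symbols. With probability $\rho\in(0,1)$, $Y$ is a copy of $X$, and otherwise it is drawn uniformly and independently. Independently of this, $Z=(X,Y)$ with probability $\lambda$, and otherwise $Z$ is an erasure symbol $\mathsf e$.

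\begin{Theo}\label{TH_erasure}
For the symmetric erasure source the following hold.
\begin{enumerate}
\item If $\lambda<\rho$, then $C_0=\Cs>0$.
\item If $\lambda>\rho$, then the source is shadowed, and so $C_0=0$.
\item If $\lambda<1$ and $L=2^m$, with $m$ large enough in terms of $\rho$ and $\lambda$, then a seed of $O(\log n)$ bits achieves a positive rate. For $\rho<\lambda<1$ and such $L$, we thus have $C_0=0<\Cs$.
\end{enumerate}
\end{Theo}
\begin{proof}
1) For any nonconstant $f=g$, the covariance is $\rho\Var f$, and both variances in \eqref{EQ_criterion} equal $\lambda\Var f$. Theorem~\ref{TH_ach} applies.

2) Choose $\lambda'\in(\rho,\lambda)$ and put $t=(\lambda'-\rho)/(1-\rho)\in(0,1)$. When $Y$ is generated as a copy, let $U=V=X$. Otherwise, let $U=X$ with probability $t$ and $U=\mathsf e$ with probability $1-t$, and generate $V$ from $Y$ independently in the same way. Then $P_{UV}$ has full support. If $U\ne\mathsf e$, it determines $X$. If $U=\mathsf e$, then $X$ is uniform and independent of $(V,Y)$. Together with the symmetric statement, this gives $X-U-V-Y$.

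Both $P_{U|X}$ and $P_{V|Y}$ are erasure channels that pass their input with probability $\lambda'$. Willie simulates either one by keeping the relevant component of an unerased $Z$ with probability $\lambda'/\lambda$.

3) We show that the source is doubling. View the symbols as $m$-bit strings, and fix an integer $b$ with $2^{-b}\le\rho(1-\lambda)/2$. Given an $\ell$-bit seed, take $N=\lfloor\ell/(2b)\rfloor$ samples. The parties exchange the $b$-bit prefixes of their symbols under a one-time pad. These messages are uniform and independent of the source.

For one sample, let $T$ be the remaining $m-b$ bits of $X$ if the prefixes agree, and a blank otherwise. Let $S$ consist of $Y$ and both prefixes, and let $W$ consist of $Z$ and both prefixes. With entropies in bits,
\begin{align*}
H(T|W)\ge\rho(1-\lambda)(m-b),\qquad H(T|S)\le1+2^{-b}(m-b).
\end{align*}
The first bound holds because $T$ is uniform given $W$ when the prefixes agree and $Z=\mathsf e$. The second follows by revealing whether $X=Y$, since the event that $X\neq Y$ and the prefixes agree has probability at most $2^{-b}$. For large $m$, we get $H(T|W)-H(T|S)\ge10b$.

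Apply Lemma~\ref{LE_hash} to $(T^N,S^N,W^N)$ with $\ell_1=\lceil N(H(T|S)+2)\rceil$, $\ell_2=2\ell\le4b(N+1)$, and $s=N$. By Hoeffding's inequality, \eqref{EQ_hash} is exponentially small in $\ell$. So the source is doubling. With a seed of $O(\log n)$ bits, Lemma~\ref{LE_double} gives $\Omega(n)$ key bits with defect $O(n^{-2})$. Then \eqref{EQ_fano} yields \eqref{EQ_constraints}.
\end{proof}

Example 2: For $L=2$ we obtain the doubly symmetric binary erasure source, with crossover probability $p=(1-\rho)/2$ and erasure probability $\epsilon=1-\lambda$. Its ordinary secret key capacity is positive exactly when $\epsilon>p/(1-p)$ \cite{MW}. Its one-way capacity is positive exactly when $\epsilon>4p(1-p)$ \cite{GGK}. Theorem~\ref{TH_erasure} places the threshold for keyless SSKG at $\epsilon=2p$, and
\begin{align*}
\frac p{1-p}<2p<4p(1-p).
\end{align*}
For $2p<\epsilon\le4p(1-p)$, interaction is needed and can be hidden. For $p/(1-p)<\epsilon<2p$, a key can be generated, but without a seed it cannot be generated stealthily.

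\section{Conclusion}\label{Sec_conc}

Under the covariance condition \eqref{EQ_criterion}, Alice and Bob can create an advantage over a stronger warden without being detected and without an initial key. This covers Maurer's binary and Gaussian satellite models. For shadowed sources they cannot generate even one stealthy bit in this way, although for some of these sources a logarithmic seed gives a positive rate. On symmetric erasure sources the two regimes meet at $\lambda=\rho$.

Our results concern feasibility and the role of the seed. We have not computed $C_0$ when it is positive, and we do not claim that \eqref{EQ_criterion} is necessary for general sources. The critical case $\lambda=\rho$ remains open, as does the question of whether a seed helps the binary erasure source when $\lambda>\rho$.

\appendices
\section{Proofs of Lemmas \ref{LE_hash} and \ref{LE_pad}}\label{APP_tools}

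For Lemma~\ref{LE_hash}, assign to each value of $T$ an independent uniform string of $\ell=\ell_1+\ell_2$ bits. The first $\ell_1$ bits are the message and the rest are the key. The receiver searches for a unique match among the at most $2^{\ell_1-s}$ values $t$ with $P_{T|S}(t|S)\ge2^{-\ell_1+s}$. The expected error probability is at most the first term of \eqref{EQ_hash} plus $2^{-s}$.

Given $W=w$, call $t$ heavy if $P_{T|W}(t|w)>2^{-\ell-2s}$. The heavy values contribute at most their total mass to the distance from uniform. The mass that the other values place on a given string has variance at most $2^{-2\ell-2s}$. Summing the standard deviations over the $2^\ell$ strings bounds their expected contribution by $2^{-s}$. Hence some assignment satisfies \eqref{EQ_hash}.

For Lemma~\ref{LE_pad}, draw the $2^\ell$ strings $c(\cdot)$ independently and uniformly. In \eqref{EQ_parseval}, encryption multiplies the term of each nonempty $I$ by $(\E_\Sigma\prod_{i\in I}c_i(\Sigma))^2$. This factor has expectation $2^{-\ell}$ over the choice of $c$, so a suitable $c$ exists.

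\section{Proof of Lemma \ref{LE_hyper}}\label{APP_hyper}

First let $n=1$. Since $P_{UV}$ has full support on a finite set, its maximal correlation $\rho_m$ is less than one. That is, $\|\mathcal T\varphi\|_2\le\rho_m\|\varphi\|_2$ for centered $\varphi$.

We claim that $\|\mathcal T\psi\|_{q_0}\le\|\psi\|_{p_0}$ for all $p_0<2<q_0$ close enough to $2$. It suffices to consider $\psi=1+\varphi\ge0$ with $\varphi$ centered. For small $\varphi$, uniformly in exponents near $2$,
\begin{align*}
\|\psi\|_{p_0}-\|\mathcal T\psi\|_{q_0}=\tfrac{p_0-1}2\|\varphi\|_2^2-\tfrac{q_0-1}2\|\mathcal T\varphi\|_2^2+O(\|\varphi\|_2^3).
\end{align*}
This is nonnegative on a fixed open neighborhood of $\varphi=0$ when the exponents are close to $2$. The remaining functions $\psi$ form a compact set on which $\|\mathcal T\psi\|_2<\|\psi\|_2$. The claim follows by continuity. We choose $p_0,q_0$ to work in both directions.

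For independent copies, the inequality $\|\mathcal T\psi\|_{q_0}\le\|\psi\|_{p_0}$ remains valid \cite{AG}, and the maximal correlation is unchanged \cite{Wit}; see also \cite[Theorems 2 and 3]{AGKN}. Thus, for every $n$, the operator $\psi\mapsto\mathcal T\psi-\E\psi$ has norm at most $\rho_m$ from $L^2$ to $L^2$, and at most $2$ from $L^{p_0}$ to $L^{q_0}$. Both bounds also hold for complex functions. By the Riesz--Thorin theorem, its norm from $L^p$ to $L^q$ is at most $\rho_m^{1-\vartheta}2^\vartheta$, where $1/p=(1-\vartheta)/2+\vartheta/p_0$ and $1/q=(1-\vartheta)/2+\vartheta/q_0$. A small $\vartheta>0$ makes this bound less than one.

\end{document}
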